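\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\JL}{J^{\bd}_{\mathrm L}}
\newcommand{\JP}{J^{\bd}_{\mathrm P}}
\newcommand{\Imin}{I_{\min}}
\newcommand{\Imax}{I_{\max}}

\begin{document}

\begin{center}
{\Large\bf Quickest Change Detection under Transient Dynamics:\\[3pt]
A Short Proof of Asymptotic Optimality}\\[10pt]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Quickest change detection is considered for a change that passes through several transient phases, of unknown durations, before it settles. Zou, Fellouris and Veeravalli proved that the dynamic CuSum algorithm and its weighted version are first-order optimal in this setting, in the senses of Lorden and of Pollak. A short, self-contained proof of their theorem is given for any number of phases, assuming only positive and finite Kullback--Leibler divergences. The false alarm bound and both delay bounds are derived from one elementary inequality for Hellinger integrals. No law of large numbers, martingale, partition into blocks or distinction between regimes is needed. The proof also shows that optimality is uniform in the durations, and that the regeneration condition previously used to set the threshold of the dynamic CuSum algorithm can be dropped.
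\end{abstract}

\section{Introduction}

In quickest change detection (QCD), the law of a data stream changes at an unknown time. An alarm should follow soon afterwards, while the average run length (ARL) to a false alarm must be at least a given number $\gamma$. Speed is usually measured by the worst-case average detection delay (WADD) of Lorden \cite{lorden} or of Pollak \cite{pollak}. When there is one post-change distribution, the best WADD is asymptotic to $\log\gamma$ divided by a Kullback--Leibler (KL) divergence, and Page's CuSum algorithm \cite{page} attains it.

Under transient dynamics, the data run through $L$ post-change distributions in a known order, and the time spent in each of the first $L-1$ is unknown. Zou, Fellouris and Veeravalli \cite[Theorems 4 and 7]{zfv} determined the best WADD to first order when these durations grow with $\gamma$ at arbitrary rates. They also showed that two recursive algorithms attain it without knowing the durations. The purpose of this paper is to give a simpler proof of that result.

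\subsection{Related Work}

The dynamic CuSum (D-CuSum) algorithm comes from work on line outages in power systems \cite{rovatsos}, and the weighted version (WD-CuSum) from \cite{zfv}. The analysis in \cite{zfv} builds on that of Lai \cite{lai}. Its lower bound on the WADD selects an unfavorable change-point, changes measure at the stopping time, and applies a maximal form of the law of large numbers in each phase. Its upper bound cuts the observations into independent blocks of two different lengths. Each bound is proved for $L=2$, in two cases, and the proofs for larger $L$ are omitted. The ARL is bounded by a martingale argument for WD-CuSum, and by a regeneration argument, under an extra condition, for D-CuSum.

General results for non-stationary post-change data were later obtained by Liang, Tartakovsky and Veeravalli \cite{ltv}. They express the delay through the inverse of the cumulative KL divergence, as we do. The closest recent work is that of Huang, Lee and Xie \cite{hlx}, whose lower bound changes measure at a deterministic time and deduces the right tail of the log-likelihood ratio from an assumed left-tail condition. Our lower bound uses both of these ideas. In \cite{ltv,hlx} the post-change law does not vary with $\gamma$, and the upper bounds again use blocks. They require the log-likelihood ratio to grow at full speed when restarted at any time after the change, which can fail when the durations are of order $\log\gamma$. For instance, take unit-variance Gaussian data with successive means $0,1,-1$. A log-likelihood ratio restarted in the last phase has drift $-3/2$ for a time equal to the transient duration.

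Our other tools also have precedents. The basic inequality expresses the continuity of the R\'enyi divergence as its order increases to one \cite{veh}. Exponential bounds on the tail of a sequential test are used by Chernoff \cite{chernoff}, and summable left tails are used to bound detection delays in \cite{pt}. Huang and Veeravalli \cite{hv} apply the Chernoff bound to the likelihood ratio started at the true change-point, for a single post-change distribution. Summing over change-points with the no-change survival probabilities as weights is a known way to bound Pollak's criterion from below \cite{polt}; see also \cite[Lemma 6]{rr}.

\subsection{Main Contributions}

The first contribution is a proof in which a single estimate does the work of the separate arguments above. Let $f_0$ be the pre-change density, $f_i$ the density in phase $i$, and $I_i$ the KL divergence of $f_i$ from $f_0$. The estimate is that, for each $\epsilon>0$ and all small $t>0$,
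\[
\int f_i^{1-t}f_0^{t}\le 1-t(1-\epsilon)I_i .
\]
The integral is an exponential moment of the log-likelihood ratio both before and after the change. Before the change, it bounds the probability of a false alarm by a product of geometric series. After the change, it bounds the tail of the delay by a geometric sequence, so that blocks are unnecessary. It also supplies the left-tail bound needed for the converse. Since exponential moments multiply over independent observations, it never matters in which phase the alarm falls, and all $L$ are treated at once.

The second contribution is that the shorter proof gives a stronger statement. Optimality holds uniformly over all durations. Moreover, the result for D-CuSum in \cite{zfv} assumes that some threshold $b\sim\log\gamma$ meets the ARL constraint, and this is verified there only under the regeneration condition. We show that such a threshold always exists. We do not know of an earlier proof of this fact.

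\subsection{Paper Organization}

Sections \ref{sec:model} and \ref{sec:alg} define the model and the algorithms. Section \ref{sec:arl} treats false alarms. Section \ref{sec:asym} states the two delay bounds and deduces the optimality theorem, and Section \ref{sec:con} concludes. The basic inequality and the three bounds are proved in the Appendix. None of the proofs relies on a result from the papers cited above.

\section{Problem Model}\label{sec:model}

Let $L\ge2$, and let $f_0,\dots,f_L$ be known densities with respect to a $\sigma$-finite measure. As in \cite{zfv}, we assume that
\[
0<I_i:=\int f_i\log\frac{f_i}{f_0}<\infty,\qquad 1\le i\le L .
\]
The observations $X_1,X_2,\dots$ are independent, and $\cF_k=\sigma(X_1,\dots,X_k)$, with $\cF_0$ trivial. Under $\mP_\infty$ they all have density $f_0$. Given a change-point $v\ge1$ and durations $\bd=(d_1,\dots,d_{L-1})\in\{0,1,\dots,\infty\}^{L-1}$, let $\mP^{\bd}_v$ be the following law. The first $v-1$ observations have density $f_0$, the next $d_1$ have density $f_1$, and so on through phase $L-1$. Any remaining observations have density $f_L$.

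A detection rule is a stopping time $\tau$ with values in $\{1,2,\dots,\infty\}$. The rules meeting the ARL constraint form the class $\cC_\gamma=\{\tau:\mE_\infty[\tau]\ge\gamma\}$. The criteria of Pollak and Lorden are
\[
\JP(\tau)=\sup_{v\ge1}\mE^{\bd}_v[\tau-v\mid\tau\ge v],\qquad
\JL(\tau)=\sup_{v\ge1}\operatorname*{ess\,sup}\mE^{\bd}_v[(\tau-v)^+\mid\cF_{v-1}],
\]
where the first supremum skips any $v$ for which $\{\tau\ge v\}$ is null. This event lies in $\cF_{v-1}$, so
\begin{equation}\label{eq:basic}
\mP^{\bd}_v(\tau\ge v)=\mP_\infty(\tau\ge v)\qquad\text{and}\qquad \JP(\tau)\le\JL(\tau).
\end{equation}

\subsection{Notation}

Write $Z_i=\log(f_i/f_0)$, $\Imin=\min_i I_i$ and $\Imax=\max_i I_i$. For given $v$ and $\bd$, let $i(j)$ be the phase of the $j$th post-change observation, and put
\[
S_n=\sum_{j=1}^{n}Z_{i(j)}(X_{v+j-1}).
\]
Under $\mP^{\bd}_v$, this sum is independent of $\cF_{v-1}$. Since $I_i<\infty$, each $f_i$ vanishes almost everywhere on $\{f_0=0\}$. Hence $e^{S_n}$ is the density of $\mP^{\bd}_v$ with respect to $\mP_\infty$ on $\cF_{v+n-1}$.

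Let $G=G_{\bd}$ be the continuous function on $[0,\infty)$ with $G(0)=0$ and slope $I_{i(j)}$ on $[j-1,j]$, so that $\mE^{\bd}_v[S_n]=G(n)$. Its inverse $K=K_{\bd}$ gives the time needed to collect a given amount of information. For every $\bd$ and $0\le x\le y$,
\begin{equation}\label{eq:slopes}
G(y)-G(x)\ge \Imin(y-x),\qquad \frac{y-x}{\Imax}\le K(y)-K(x)\le\frac{y-x}{\Imin}.
\end{equation}

For $0<t<1$, the Hellinger integral of $f_i$ and $f_0$ is
\begin{equation}\label{eq:phi}
\phi_i(t)=\int f_i^{1-t}f_0^{t}=\mE_{f_0}\big[e^{(1-t)Z_i}\big]=\mE_{f_i}\big[e^{-tZ_i}\big].
\end{equation}
We have $\phi_i(t)<1$, because $f_i^{1-t}f_0^t\le(1-t)f_i+tf_0$, with strict inequality where $f_i\ne f_0$.

\section{The Algorithms}\label{sec:alg}

At time $k$, both algorithms examine all ways of dividing the most recent observations among the phases. Let $\bn=(n_1,\dots,n_L)$ be a vector of nonnegative integers with $|\bn|:=\sum_i n_i\le k$. Split the last $|\bn|$ observations into consecutive runs of lengths $n_1,\dots,n_L$, so that run $i$ starts at $v_i=k+1-(n_i+\dots+n_L)$. The log-likelihood ratio of this assignment is
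\[
\lambda(k,\bn)=\sum_{i=1}^{L}\ \sum_{j=v_i}^{v_i+n_i-1}Z_i(X_j).
\]
The true assignment is among them: $S_n=\lambda(v+n-1,\bn)$ for some $\bn$ with $|\bn|=n$.

The statistics below are the positive parts of those in \cite[Section 3]{zfv}, indexed by run lengths instead of starting points. For a threshold $b>0$ they define the same stopping times. Their recursive forms will not be needed.

\subsection{D-CuSum}

The D-CuSum statistic and stopping time are
\[
\widehat W[k]=\max_{|\bn|\le k}\lambda(k,\bn),\qquad
\widehat\tau(b)=\inf\{k\ge1:\widehat W[k]>b\}.
\]

\subsection{WD-CuSum}

Given $\rho_1,\dots,\rho_{L-1}\in(0,1)$, the WD-CuSum algorithm attaches to $\bn$ the weight
\[
w(\bn)=\prod_{i=1}^{L-1}(1-\rho_i)^{n_i}\,\rho_i^{\mathbf 1\{n_{i+1}+\dots+n_L\ge1\}},
\]
and uses
\[
\widetilde W[k]=\max_{|\bn|\le k}\{\lambda(k,\bn)+\log w(\bn)\},\qquad
\widetilde\tau(b)=\inf\{k\ge1:\widetilde W[k]\ge b\}.
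\]
With $r=-\sum_{i<L}\log\rho_i$ and $\eta=\max_{i<L}\{-\log(1-\rho_i)\}$, we have $-r-\eta|\bn|\le\log w(\bn)\le0$.

From now on $T=T(b)$ denotes either stopping time, with $r=\eta=0$ for D-CuSum. We use only two properties of $T$, both immediate from the definitions:
\begin{align}
T=k\quad&\Longrightarrow\quad \lambda(k,\bn)\ge b\ \text{ for some $\bn$ with }|\bn|\le k,\label{eq:stop}\\
T\ge v+n\quad&\Longrightarrow\quad S_n\le b+r+\eta n\qquad(n\ge1).\label{eq:go}
\end{align}

\section{Lower Bounds on the ARL}\label{sec:arl}

One bound serves for both algorithms and all weights.

\begin{proposition}\label{prop:arl}
For every $b>0$ and $t\in(0,1)$,
\[
\mE_\infty[T(b)]\ge\frac12\,e^{(1-t)b}\prod_{i=1}^{L}\big(1-\phi_i(t)\big).
\]
\end{proposition}
\begin{proof}
See Appendix \ref{app:arl}.
\end{proof}

\begin{corollary}\label{cor:arl}
Let $C=I_1\cdots I_L/(2^{L+1}e)$. Then $\mE_\infty[T(b)]\ge Ce^b/b^L$ for all large $b$. In particular, the threshold $b=\log\gamma+(L+1)\log\log\gamma$ gives $T(b)\in\cC_\gamma$ for all large $\gamma$.
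\end{corollary}
\begin{proof}
Take $t=1/b$. Lemma \ref{lem} in Appendix \ref{app:lem} gives $1-\phi_i(1/b)\ge I_i/(2b)$ for large $b$. For the stated threshold, $e^b/b^L\sim\gamma\log\gamma$.
\end{proof}

\begin{remark}
For D-CuSum, \cite[Proposition 1]{zfv} gives a bound of order $e^b/b^{L+1}$ when the return time of $\widehat W$ to zero has an exponential tail. Corollary \ref{cor:arl} applies even if $\widehat W$ never returns to zero, as in \cite[Example 2]{zfv}. For WD-CuSum, the bound $e^b/2$ of \cite[Theorem 1]{zfv} is sharper than ours, but the difference plays no role in first-order optimality.
\end{remark}

\section{Asymptotic Analysis}\label{sec:asym}

We compare all delays with $K_{\bd}(\log\gamma)$. The error terms do not depend on $\bd$, so the durations may vary with $\gamma$ in any way. Their growth rates enter only at the end, when $K_{\bd}$ is evaluated.

\subsection{Asymptotic Universal Lower Bound on the WADD}

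\begin{theorem}\label{thm:lower}
As $\gamma\to\infty$, uniformly in $\bd$,
\[
\inf_{\tau\in\cC_\gamma}\JP(\tau)\ge K_{\bd}(\log\gamma)-o(\log\gamma).
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

The idea is that a rule which often stops within $n$ steps of a change at $v$ must sometimes stop in the same window when there is no change. Any alarm time belongs to at most $n$ such windows, so summing over $v$ bounds the ARL from above.

\subsection{Asymptotic Upper Bounds on the WADD}

For WD-CuSum we impose the condition of \cite{zfv} on the weights: as $b\to\infty$,
\begin{equation}\label{eq:rho}
\rho_i\to0\quad\text{and}\quad\frac{\log\rho_i}{b}\to0,\qquad 1\le i\le L-1 .
\end{equation}
Equivalently, $\eta\to0$ and $r=o(b)$.

\begin{theorem}\label{thm:upper}
Let $T$ be D-CuSum, or WD-CuSum with weights satisfying \eqref{eq:rho}. As $b\to\infty$, uniformly in $\bd$,
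\[
\JL(T(b))\le K_{\bd}(b)+o(b).
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:upper}.
\end{proof}

The proof follows only the sum $S_n$ that starts at the true change-point. The left tail of a log-likelihood ratio is exponentially small without any extra moment assumption, so this sum never has to be restarted.

\subsection{Asymptotic Optimality}

The following theorem contains both parts of \cite[Theorem 7]{zfv}, and hence also the case $L=2$, which is \cite[Theorem 4]{zfv}.

\begin{theorem}\label{thm:main}
Let $T$ be D-CuSum, or WD-CuSum with weights satisfying \eqref{eq:rho}. There exist thresholds $b\sim\log\gamma$ with $T(b)\in\cC_\gamma$ for all large $\gamma$. For any such thresholds, as $\gamma\to\infty$ and uniformly in $\bd$,
\begin{equation}\label{eq:main}
\JL(T(b))\sim\inf_{\tau\in\cC_\gamma}\JL(\tau)\sim\JP(T(b))\sim\inf_{\tau\in\cC_\gamma}\JP(\tau)\sim K_{\bd}(\log\gamma).
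\end{equation}
Suppose further that $d_iI_i/\log\gamma\to c_i\in[0,\infty]$ for $1\le i\le L-1$. Set $c_L=\infty$ and $h=\min\{j:c_1+\dots+c_j\ge1\}$. Then every quantity in \eqref{eq:main} is asymptotic to
\begin{equation}\label{eq:formula}
\log\gamma\left(\sum_{i=1}^{h-1}\frac{c_i}{I_i}+\frac{1-\sum_{i=1}^{h-1}c_i}{I_h}\right).
\end{equation}
\end{theorem}

\begin{proof}
The thresholds exist by Corollary \ref{cor:arl}. Write $\ell=\log\gamma$. By \eqref{eq:basic} and $T(b)\in\cC_\gamma$, the four delays in \eqref{eq:main} lie between $\inf_{\cC_\gamma}\JP$ and $\JL(T(b))$. The former is at least $K(\ell)-o(\ell)$ by Theorem \ref{thm:lower}. The latter is at most $K(b)+o(b)=K(\ell)+o(\ell)$ by Theorem \ref{thm:upper} and \eqref{eq:slopes}. Since $K(\ell)\ge\ell/\Imax$, this proves \eqref{eq:main}.

Put $u_0=0$, $u_L=1$, and $u_i=\min\{1,(d_1I_1+\dots+d_iI_i)/\ell\}$ for $0<i<L$. While $G$ rises from $0$ to $\ell$, it gains $(u_i-u_{i-1})\ell$ in phase $i$, at slope $I_i$. Therefore
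\[
K(\ell)=\ell\sum_{i=1}^{L}\frac{u_i-u_{i-1}}{I_i}.
\]
Now $u_i\to c_1+\dots+c_i$ for $i<h$ and $u_i\to1$ for $i\ge h$, which gives \eqref{eq:formula}.
\end{proof}

\section{Conclusions}\label{sec:con}

The first-order optimality of D-CuSum and WD-CuSum follows from the behavior of the Hellinger integrals $\phi_i(t)$ near $t=0$, together with Markov's inequality and one change of measure. It holds uniformly in the durations whenever the KL divergences are positive and finite. The algorithms enter only through \eqref{eq:stop} and \eqref{eq:go}, so the result also covers any other weights with $e^{-r-\eta|\bn|}\le w(\bn)\le1$, where $r=o(b)$ and $\eta\to0$. We have not tried to find the best power of $b$ in Corollary \ref{cor:arl}, or the second-order term of the delay.

\appendix
\bigskip
\noindent{\Large\bf Appendix}

\section{The Basic Inequality}\label{app:lem}

\begin{lemma}\label{lem}
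Let $\epsilon\in(0,1)$. For all sufficiently small $t>0$,
\begin{equation}\label{eq:one}
\phi_i(t)\le1-t(1-\epsilon)I_i,\qquad 1\le i\le L .
\end{equation}
For any such $t$, and all $v$, $n$ and $\bd$,
\begin{equation}\label{eq:many}
\mE^{\bd}_v\big[e^{-tS_n}\big]\le e^{-t(1-\epsilon)G(n)}.
\end{equation}
\end{lemma}

\begin{proof}
Since $e^{-tz}$ is convex in $t$, the quotient $(1-e^{-tz})/t$ increases from $1-e^{-z}$ to $z$ as $t$ decreases from $1$ to $0$. The variable $e^{-Z_i}=f_0/f_i$ is integrable under $f_i$, so monotone convergence gives
\[
\frac{1-\phi_i(t)}{t}=\mE_{f_i}\left[\frac{1-e^{-tZ_i}}{t}\right]\longrightarrow I_i>0 .
\]
This proves \eqref{eq:one}. By independence, the left side of \eqref{eq:many} equals $\prod_{j=1}^n\phi_{i(j)}(t)$. Apply \eqref{eq:one} and $1-x\le e^{-x}$ to each factor.
\end{proof}

\section{Proof of Proposition \ref{prop:arl}}\label{app:arl}

By independence and \eqref{eq:phi}, $\mE_\infty[e^{(1-t)\lambda(k,\bn)}]=\prod_i\phi_i(t)^{n_i}$. Hence \eqref{eq:stop}, the union bound and Markov's inequality give, for every $k$,
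\[
\mP_\infty(T=k)\le e^{-(1-t)b}\sum_{n_1,\dots,n_L\ge0}\ \prod_{i=1}^L\phi_i(t)^{n_i}
=e^{-(1-t)b}\prod_{i=1}^L\frac1{1-\phi_i(t)}=:q .
\]
Thus $\mP_\infty(T>x)\ge1-qx$ for all $x\ge0$, and $\mE_\infty[T]\ge\int_0^{1/q}(1-qx)\,dx=1/(2q)$. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Fix $\epsilon\in(0,1/2)$, and take $t$ from Lemma \ref{lem} applied with $\epsilon^2$ in place of $\epsilon$. Set
\[
\ell=\log\gamma,\qquad a=(1-\epsilon)\ell,\qquad n=\big\lfloor K\big((1-2\epsilon)\ell\big)\big\rfloor .
\]
Then $G(n)\le a-\epsilon\ell$. By \eqref{eq:slopes}, once $\gamma$ is large we have $1\le n\le\ell/\Imin$ for every $\bd$.

Let $Y=S_n-(1-\epsilon^2)G(n)$. Then $\mE^{\bd}_v[Y]\le\epsilon^2\ell$, and $\mE^{\bd}_v[e^{-tY}]\le1$ by \eqref{eq:many}. If $S_n>a$, then $Y>\epsilon\ell$. Since $y^+\le y+e^{-ty}/t$ for all real $y$, Markov's inequality yields
\begin{equation}\label{eq:right}
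\mP^{\bd}_v(S_n>a)\le\frac{\mE^{\bd}_v[Y^+]}{\epsilon\ell}\le\epsilon+\frac1{t\epsilon\ell}=:p .
\end{equation}

Let $\tau\in\cC_\gamma$, and assume that $J:=\JP(\tau)$ is finite, as otherwise there is nothing to prove. The event $\{\tau\ge v\}$ is covered by
\[
\{\tau\ge v+n\},\qquad\{\tau\ge v,\ S_n>a\},\qquad\{v\le\tau<v+n,\ S_n\le a\}.
\]
Under $\mP^{\bd}_v$, the first event has probability at most $(J/n)\,\mP^{\bd}_v(\tau\ge v)$, by Markov's inequality. The second has probability at most $p\,\mP^{\bd}_v(\tau\ge v)$, by \eqref{eq:right} and independence. The third lies in $\cF_{v+n-1}$, and on it the density $e^{S_n}$ is at most $e^a$. Using \eqref{eq:basic}, we obtain for every $v\ge1$
\[
\Big(1-\frac Jn-p\Big)\,\mP_\infty(\tau\ge v)\le e^{a}\,\mP_\infty(v\le\tau<v+n).
\]
Sum over $v$. The probabilities on the left add up to $\mE_\infty[\tau]\ge\gamma$, and those on the right to at most $n$. Hence $1-J/n-p\le ne^a/\gamma=n\gamma^{-\epsilon}$; this is trivial if the left side is not positive. Rearranging, and using \eqref{eq:slopes} and $n\le\ell/\Imin$,
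\[
J\ge n-np-n^2\gamma^{-\epsilon}
\ge K(\ell)-\frac{3\epsilon\ell}{\Imin}-\left(1+\frac1{t\epsilon\Imin}+\frac{\ell^2}{\Imin^2\gamma^{\epsilon}}\right).
\]
The expression in parentheses does not depend on $\tau$ or $\bd$, and stays bounded as $\gamma\to\infty$. Since $\epsilon$ can be taken arbitrarily small, the theorem follows. \qed

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Fix $\epsilon\in(0,1/4)$ and take $t$ from Lemma \ref{lem}. Let $b$ be so large that $r\le\epsilon b$ and $\eta\le\epsilon\Imin$, and set $x=K\big(\frac{1+\epsilon}{1-2\epsilon}\,b\big)$.

By \eqref{eq:go}, $T\ge v+n$ implies $S_n\le(1+\epsilon)b+\epsilon G(n)$. The latter event is independent of $\cF_{v-1}$. Markov's inequality and \eqref{eq:many} therefore give, for $n\ge1$,
\[
\mP^{\bd}_v(T\ge v+n\mid\cF_{v-1})\le e^{t[(1+\epsilon)b-(1-2\epsilon)G(n)]}=e^{-t(1-2\epsilon)[G(n)-G(x)]}.
\]
For $n\ge x$ this is at most $e^{-t\Imin(n-x)/2}$, by \eqref{eq:slopes}. For $n<x$ we bound the probability by $1$. Summing over $n\ge1$ and comparing with an integral,
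\[
\mE^{\bd}_v[(T-v)^+\mid\cF_{v-1}]\le\int_0^\infty e^{-t\Imin(s-x)^+/2}\,ds
=x+\frac{2}{t\Imin}\le K(b)+\frac{6\epsilon b}{\Imin}+\frac2{t\Imin},
\]
where the last step uses \eqref{eq:slopes} again. This holds for every $v$ and $\bd$, and $t$ does not depend on $v$, $\bd$ or $b$. Since $\epsilon$ can be taken arbitrarily small, the theorem follows. \qed

\end{document}
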